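# Minimal Width of Zero-Padded Convolutional Neural Networks: Representation and Universal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many channels a deep convolutional neural network (CNN) with zero-padding needs to be a universal approximator. After factorizing arbitrary matrices into small convolutions and showing that one bias per channel can replace a full bias vector, we prove that ReLU CNNs with $c$ channels on $N$ pixels compute, on compact sets, exactly the same functions as fully connected networks of width $cN$. This holds in every spatial dimension, without pooling, once $c$ is at least the numbers $a$ and $b$ of input and output channels. One fully connected layer costs at most $8N^2$ convolutional layers, which is the optimal order for a fixed kernel size. For general activations, including the sigmoid, the two classes have the same closure. Consequently, the minimal number of channels is the minimal fully connected width divided by $N$ and rounded up. For ReLU, it equals $\max\{a,b\}$ in $L^p$, and it equals $a+1$ in the uniform norm when $b=1$. The previous bound was $a+b+2$.

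**Index Terms.** Deep learning, convolutional neural network, zero-padding, minimal width, universal approximation

## 1 Introduction

Deep learning owes much of its success in vision and signal processing to convolutional neural networks [1]. A typical CNN stacks many layers with $3\times3$ kernels, pads each feature map with zeros to keep its size, and uses one bias per channel. In segmentation and other image-to-image tasks, it often has no fully connected layer at all [2]. Since the image fixes the number of pixels, the designer controls the width of such a network only through the number of channels.

For fully connected networks (dense networks for short), the effect of width has been studied intensively. Below a certain width no depth gives universality, and this threshold has been bounded or determined for many activations and norms [3]–[12]. The answers are often accurate to a single neuron.

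Much less is known for CNNs, and the existing results fall into three groups. The first lets the network grow. Zhou [13], [14] factorized long one-dimensional filters into short ones, and Han, Liu, Lin and Zhou [15] represented dense networks in this way with mostly constant biases. Their feature maps lengthen with depth, and they use pooling or a dense readout as well as some unshared biases. Multivariate polynomials do not factor in general, and the two-dimensional construction of He, Li and Xu [16] uses many channels instead. The second group uses periodic padding [17], [18], which confines the network to translation-equivariant targets. The third keeps the standard zero-padded layer. Here Hwang and Kang [19] proved that $a+b+2$ channels suffice to approximate uniformly every continuous map from $a$-channel to $b$-channel images. This is the best bound we know for the architecture, and it is the one quoted in the recent work [20]. A universality criterion for continuous-time flows with zero-padded convolutions is given in [21].

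One extra channel means $N$ extra neurons in every layer, so these results do not tell us whether locality and weight sharing cost any width. We consider the following three problems.

$\diamond$ (P1): Which linear maps are products of small zero-padded convolutions with a fixed number of channels?

$\diamond$ (P2): Which functions does a CNN with $c$ channels compute, and at what depth?

$\diamond$ (P3): What is the minimal number of channels for universal approximation?

The difficulty in all three is the absence of spare room. At the minimal width every neuron may carry information, so no channel is free to hold a partial sum, a mask or a positional code. Our contributions are as follows.

$\bullet$ Method: We take from [13], [15] the scheme of factorizing a dense layer into short filters while biases hold the activation in its linear range. To carry it out at fixed width in any dimension, we factorize polynomials in one convolution with simple real spectrum. We then remove the accumulated offsets with shared biases alone.

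$\bullet$ Theory: We prove that $c$ channels are equivalent to dense width $cN$. The equivalence is exact for ReLU, and it holds up to arbitrarily small error for every continuous activation that is continuously differentiable and non-constant on some interval. For a fixed kernel size, the number of parameters grows by only a constant factor.

$\bullet$ Design guidance: We obtain the minimal number of channels in $L^p$ for the common activations, and in the uniform norm for ReLU networks with one output channel or a scalar output. In all other cases we reduce it exactly to the dense threshold.

In summary, the answer to (P1) is every linear map, with $\Theta(N^2)$ factors. The answer to (P2) is the functions of dense networks of width $cN$, with $\Theta(N^2)$ layers per dense layer. The answer to (P3) is $\lceil w/N\rceil$, where $w$ is the minimal dense width.

Section 2 introduces the networks. Section 3 treats matrix factorization and Section 4 treats shared biases. Section 5 compares CNNs with dense networks, and Section 6 derives the minimal number of channels. Section 7 concludes. The proofs are in the Appendix.

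## 2 Zero-Padded Convolutional Neural Networks

Let $\Lambda=\prod_{i=1}^d\{1,\dots,n_i\}$ be a grid with $d\ge1$, all $n_i\ge2$, and $N=n_1\cdots n_d$ pixels. An image with $c$ channels is a family $x=(x_p)_{p\in\Lambda}$ with $x_p\in\mathbb R^c$. We regard it as a vector in $\mathbb R^N\otimes\mathbb R^c=\mathbb R^{cN}$. The symbol $\mathbf 1$ denotes an all-ones vector of the appropriate size.

Fix a finite stencil $\Gamma\subset\mathbb Z^d$ containing $0,\pm e_1,\dots,\pm e_d$, and put $\kappa=|\Gamma|$. For example, $3\times3$ kernels correspond to $\Gamma=\{-1,0,1\}^2$. A *convolution* from $c$ to $c'$ channels is a linear map
$$
(Tx)_p=\sum_{k\in\Gamma}W_k\,x_{p-k},\qquad W_k\in\mathbb R^{c'\times c},\qquad x_q:=0\ \text{ for } q\notin\Lambda .
$$
A *convolutional layer* is a map $C(x)=Tx+\mathbf 1\otimes\beta$ with $\beta\in\mathbb R^{c'}$. A CNN of depth $L$ is
$$
C_L\circ\sigma\circ C_{L-1}\circ\dots\circ\sigma\circ C_1, \tag{1}
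$$
where the activation $\sigma$ acts coordinatewise. This is the model of [19].

Fix the numbers $a$ and $b$ of input and output channels. Denote by $\mathcal C_c^L$ the set of CNNs of depth at most $L$ with at most $c$ channels in every hidden layer. Replacing the $C_j$ in (1) by arbitrary affine maps gives a dense network. Denote by $\mathcal F_w^L$ the set of dense networks from $\mathbb R^{aN}$ to $\mathbb R^{bN}$ of depth at most $L$ and hidden width at most $w$. We drop $L$ when the depth is unrestricted. Clearly
$$
\mathcal C_c^L\subset\mathcal F_{cN}^L. \tag{2}
$$

**Definition 1.** A continuous activation $\sigma$ is *admissible* if it is $C^1$ on a neighborhood of some $t_0$ with $\sigma'(t_0)\ne0$. It is *locally affine* if $t_0$ can be chosen so that, in addition, $\sigma$ is affine near $t_0$.

ReLU, leaky ReLU (with slope in $(0,1)$) and ELU are locally affine. The sigmoid, tanh, softplus, GELU and SiLU are admissible.

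Let $w_\infty(n,m)$ and $w_p(n,m)$ be the least widths for which dense networks are dense in $C([0,1]^n,\mathbb R^m)$ and in $L^p([0,1]^n,\mathbb R^m)$, respectively. The next lemma collects known results, which are used only in Section 6.

**Lemma 1.** Let $n\ge2$, $m\ge1$ and $1\le p<\infty$.

(a) For every activation, $w_p$ and $w_\infty$ are at least $\max\{n,m\}$ [8].

(b) We have $w_p=\max\{n,m\}$ for ReLU, leaky ReLU, ELU, softplus, GELU and SiLU [9], and for the sigmoid and tanh [11].

(c) For ReLU, $n+1\le w_\infty\le n+m$ [4]. The lower bound also holds for leaky ReLU [5].

(d) For ReLU and leaky ReLU, $w_\infty\ge m+1$ if $n<m\le2n$ [9]. For leaky ReLU, $w_\infty\le\max\{2n+1,m\}$ [10].

(e) For every non-affine admissible activation, $w_\infty\le n+m+2$ [6].

## 3 The Power of Zero-Padding in Matrix Factorization

In this section we answer (P1). With periodic padding, all one-channel convolutions share the Fourier eigenbasis, and their products never leave a commutative algebra. With zero-padding, two convolutions can have very different eigenbases.

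**Lemma 2.** There are one-channel convolutions $H,H'$, invertible real matrices $\Phi,\Phi'$ and distinct real numbers $\lambda_1,\dots,\lambda_N$ such that
$$
\Phi^{-1}H\Phi=\Phi'^{-1}H'\Phi'=\operatorname{diag}(\lambda_1,\dots,\lambda_N)
$$
and $V=\Phi^{-1}\Phi'$ has no zero entry. Moreover, there is an invertible one-channel convolution $T_*$ such that $\mathbf 1,T_*\mathbf 1,\dots,T_*^{N-1}\mathbf 1$ form a basis of $\mathbb R^N$.

The polynomials in $H$ form a space of dimension $N$, yet they are polynomials in a single variable whatever $d$ is. Only their values at $\lambda_1,\dots,\lambda_N$ matter. This leaves enough freedom to split them into real linear factors, even when the coefficients are matrices.

**Proposition 1.** Let $\Psi\in\{\Phi,\Phi'\}$ and $D=\operatorname{diag}(D_1,\dots,D_N)$ with arbitrary blocks $D_j\in\mathbb R^{c\times c}$. Then $(\Psi\otimes I_c)D(\Psi\otimes I_c)^{-1}$ is a product of $N$ convolutions with $c$ channels.

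Alternating between the two eigenbases, we can rewrite a matrix one block row at a time. This gives our first main result.

**Theorem 1.** Every real $cN\times cN$ matrix is a product of $6N^2+N$ convolutions with $c$ channels. Outside an algebraic hypersurface, $2N^2+N$ factors suffice. The products of fewer than $N^2/\kappa$ such convolutions form a set of measure zero.

For $c=d=1$, Theorem 1 says that every real matrix is a product of $O(N^2)$ tridiagonal Toeplitz matrices. Related factorizations over $\mathbb C$ use full Toeplitz matrices [22], or circulant and diagonal matrices [23]. Those factors have order $N$ parameters each, whereas ours are local and have $\kappa c^2$.

## 4 The Role of Shared Biases

Theorem 1 does not yet give a network, because $\sigma$ acts between consecutive factors. Constant biases can keep the activation in its linear range, but zero-padding turns them into a position-dependent offset. In [15] this offset is removed by an unshared bias vector, which (1) does not provide. We show that shared parameters can remove it too.

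Let $\sigma$ be admissible, with $t_0$ as in Definition 1, and put
$$
\mu=\sigma'(t_0),\qquad \theta=\frac{\sigma(t_0)}{\mu},\qquad \psi(t)=\frac{\sigma(t_0+t)-\sigma(t_0)}{\mu}.
$$
Then $\psi(0)=0$ and $\psi'(0)=1$. Choose $\eta>0$ such that $\psi$ is $C^1$ with $\psi'>0$ on $(-\eta,\eta)$. In the locally affine case, also require $\psi(t)=t$ there.

Write a pre-activation as $t_0\mathbf 1+z$. An activation followed by a convolutional layer then acts on $z$ by
$$
z\mapsto T\big(\theta\mathbf 1+\psi(z)\big)+\mathbf 1\otimes\beta, \tag{3}
$$
where the convolution $T$ and the bias $\beta$ can be chosen freely. We call (3) a *step*.

**Definition 2.** A *loop* of length $q$ is a sequence of $q$ steps with invertible convolutions, under which the orbit of $0$ stays in $(-\eta,\eta)^{cN}$ and ends at $0$. Its *linear part* is the Jacobian of the composite map at $0$, which is invertible. The loop is *regular* if the derivative of the end point with respect to the filters and biases is surjective. It is *bias-regular* if the biases alone give a surjective derivative.

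A regular loop can be adjusted to cancel any small offset. The use of a closed trajectory with a controllable linearization is the idea of Coron's return method [25]. When $\theta\neq0$, the main task is to close the trajectory, since the padding itself keeps generating offsets.

**Proposition 2.** For every $c\ge1$ the following hold.

(i) If $\sigma$ is locally affine, or if $\theta=0$, there is a bias-regular loop of length $N$.

(ii) For every admissible $\sigma$, there is a regular loop of length at most $2N^2+N$.

Combining such a loop with Theorem 1 yields all affine maps.

**Proposition 3.** Let $F:\mathbb R^{cN}\to\mathbb R^{cN}$ be affine and let $\Omega\subset\mathbb R^{cN}$ be compact. If $\sigma$ is locally affine, then $F$ coincides on $\Omega$ with a CNN with $c$ channels and depth at most $8N^2$. If $\sigma$ is admissible, then $F$ is a uniform limit on $\Omega$ of CNNs with $c$ channels and depth at most $10N^2$.

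## 5 Performance of CNNs in Representation

We now answer (P2) by reversing the inclusion (2).

**Theorem 2.** Let $c\ge\max\{a,b\}$ and $\ell\ge1$, and let $\Omega\subset\mathbb R^{aN}$ be compact.

(i) If $\sigma$ is locally affine, every $g\in\mathcal F_{cN}^{\ell}$ coincides on $\Omega$ with a member of $\mathcal C_c^{8N^2\ell}$. In particular,
$$
\mathcal C_c|_\Omega=\mathcal F_{cN}|_\Omega .
$$

(ii) If $\sigma$ is admissible, every $g\in\mathcal F_{cN}^{\ell}$ is a uniform limit on $\Omega$ of members of $\mathcal C_c^{10N^2\ell}$. In particular, $\mathcal C_c$ and $\mathcal F_{cN}$ have the same closure in $C(\Omega,\mathbb R^{bN})$.

Three features of Theorem 2 deserve mention. First, the CNN has no more neurons per layer than the dense network. Second, the CNN in (i) has at most $8(\kappa+1)\ell(cN)^2$ parameters, against roughly $\ell(cN)^2$ for the dense network. Third, the depth in (ii) does not depend on the accuracy.

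The next theorem shows that the factor $N^2$ must be paid for every dense layer, even if only approximation is required.

**Theorem 3.** Let $\sigma$ be ReLU, let $a=b=c$, and let $\Omega$ be compact with non-empty interior. If every member of $\mathcal F_{cN}^\ell$ is a uniform limit on $\Omega$ of members of $\mathcal C_c^L$, then
$$
L\ge \frac{\ell N(N-1)}{\kappa}.
$$

For ReLU networks with $3\times3$ kernels and $a=b=c$, the required depth thus lies between $\ell N(N-1)/9$ and $8\ell N^2$, for every $c$.

## 6 Performance of CNNs in Universal Approximation

In this section we answer (P3). Let $c_\infty(a,b)$ and $c_p(a,b)$ be the least $c$ for which $\mathcal C_c$ is dense in $C([0,1]^{aN},\mathbb R^{bN})$ and in $L^p([0,1]^{aN},\mathbb R^{bN})$, respectively. A threshold is infinite if no width suffices.

**Theorem 4.** For every admissible activation, every grid, every stencil as in Section 2, and $1\le p\le\infty$,
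$$
c_p(a,b)=\left\lceil \frac{w_p(aN,bN)}{N}\right\rceil .
$$

In particular, enlarging the kernel beyond the nearest neighbors never lowers the threshold. Lemma 1 turns Theorem 4 into explicit values.

**Corollary 1.** Let $1\le p<\infty$. For ReLU, leaky ReLU, ELU, softplus, GELU, SiLU, the sigmoid and tanh,
$$
c_p(a,b)=\max\{a,b\}.
$$

**Corollary 2.** In the uniform norm the following hold.

(i) For ReLU and leaky ReLU, $c_\infty(a,b)\le a+b$. If $b\le2a$, then also $c_\infty(a,b)\ge\max\{a,b\}+1$. In particular, $c_\infty(a,1)=a+1$.

(ii) For leaky ReLU and $b\ge2a$, $c_\infty(a,b)=\max\{2a+1,b\}$.

(iii) For every non-affine admissible activation, $c_\infty(a,b)\le a+b+1$.

**Corollary 3.** Consider ReLU CNNs with one output channel followed by global average pooling. The minimal number of channels for approximating all scalar functions is $a$ in $L^p$, $1\le p<\infty$, and $a+1$ in the uniform norm.

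For example, maps between gray-scale images need exactly two ReLU channels in the uniform norm, where [19] gives five. Maps from color images to one-channel masks need exactly four, where [19] gives six.

The type of padding is essential. With periodic, replicate or reflect padding, a spatially constant image stays spatially constant in every layer. No number of channels then gives uniform universality for image-valued maps.

## 7 Conclusion

We showed that locality and weight sharing cost a zero-padded CNN no width. With $c$ channels it is equivalent to a dense network with the same number of neurons per layer, and for a fixed kernel size the price is a factor $\Theta(N^2)$ in depth. The minimal number of channels is therefore the dense threshold divided by $N$ and rounded up.

Some questions remain. We do not obtain the numerical value of $c_\infty(a,b)$ for all $a,b$, although by Theorem 4 this is now a question about dense networks alone. Our depth bounds differ by a factor of order $\kappa$. Finally, the construction uses very large and very small weights, and we make no claim about its conditioning or about training.

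## Appendix: Proofs

We begin with the results of Section 3.

**Proof of Lemma 2.** Let $S_i$ be the zero-padded shift $(S_ix)_p=x_{p-e_i}$. For $\omega\in\mathbb R^d$ put
$$
H=\sum_{i=1}^d\omega_i(S_i+S_i^{\mathsf T}).
$$
This convolution has the orthonormal eigenvectors and eigenvalues
$$
\varphi_k(p)=\prod_{i=1}^d\sqrt{\frac2{n_i+1}}\,\sin\frac{\pi k_ip_i}{n_i+1},\qquad
\lambda_k=\sum_{i=1}^d2\omega_i\cos\frac{\pi k_i}{n_i+1},\qquad k\in\Lambda .
$$
For $k\ne l$, the difference $\lambda_k-\lambda_l$ is a non-zero linear form in $\omega$. We can therefore fix $\omega$ so that all eigenvalues are distinct. Let $\Phi$ have the columns $\varphi_k$.

For $\rho>0$ let $R=\operatorname{diag}(\rho^{|p|})_{p\in\Lambda}$, where $|p|=p_1+\dots+p_d$. Then
$$
H'=RHR^{-1}=\sum_{i=1}^d\omega_i(\rho S_i+\rho^{-1}S_i^{\mathsf T})
$$
is a convolution, and $\Phi'=R\Phi$ diagonalizes it. We have
$$
V_{kl}=\sum_{p}\rho^{|p|}\varphi_k(p)\varphi_l(p),\qquad
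(\Phi'^{-1}\mathbf 1)_k=\sum_p\rho^{-|p|}\varphi_k(p).
$$
The corner $(1,\dots,1)$ is the only pixel with $|p|=d$, and no $\varphi_k$ vanishes there. Hence these are non-zero Laurent polynomials in $\rho$, and we fix $\rho$ so that none of them vanishes.

Finally, choose $t$ so that $T_*=H'+tI$ is invertible. Its eigenvalues are distinct, and $\mathbf 1$ has no zero coordinate in its eigenbasis. The Vandermonde determinant gives the last assertion. ∎

**Proof of Proposition 1.** We treat $\Psi=\Phi$. The other case is identical, with $H'$ in place of $H$. For $X_1,\dots,X_N\in\mathbb R^{c\times c}$, the matrices
$$
T_i=(H-\lambda_iI)\otimes I_c+I_N\otimes X_i
$$
are convolutions with $c$ channels. In the basis $\Phi\otimes I_c$, the product $T_1\cdots T_N$ is block diagonal with $j$-th block
$$
Y_j(X)=\big((\lambda_j-\lambda_1)I+X_1\big)\cdots\big((\lambda_j-\lambda_N)I+X_N\big).
$$
At $X=0$ the $j$-th factor vanishes. Thus $Y(0)=0$, and the derivative of $Y$ at $0$ is
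$$
(X_j)_j\mapsto\Big(X_j\prod_{i\ne j}(\lambda_j-\lambda_i)\Big)_j ,
$$
which is invertible. By the inverse function theorem, $Y(X)=\varepsilon(D_1,\dots,D_N)$ has a solution for small $\varepsilon>0$. Dividing $T_1$ by $\varepsilon$ completes the proof. ∎

To prove Theorem 1 we need one more lemma. Let $\mathcal D$ be the algebra of block diagonal matrices with $N$ blocks of size $c\times c$, and put
$$
\mathcal D'=(V\otimes I_c)\,\mathcal D\,(V\otimes I_c)^{-1}.
$$
Let $\mathcal O$ be the set of $cN\times cN$ matrices whose leading principal minors of orders $c,2c,\dots,(N-1)c$ are non-zero. The lemma rests on the familiar computation of a linear map by overwriting one row at a time (see, e.g., [24]).

**Lemma 3.** Every $A_0\in\mathcal O$ can be written as
$$
A_0=D^{(N)}B^{(N)}D^{(N-1)}\cdots B^{(1)}D^{(0)},\qquad D^{(j)}\in\mathcal D,\quad B^{(j)}\in\mathcal D'.
$$

*Proof.* For a block row $Z=(Z_1,\dots,Z_N)$, let $U_j(Z)$ be the identity matrix with its $j$-th block row replaced by $Z$. For $A\in\mathcal O$, let $M_j$ have its first $j$ block rows from $A$ and the others from $I$. Then $M_0=I$, $M_N=A$, and $M_0,\dots,M_{N-1}$ are invertible. Since $M_j$ and $M_{j-1}$ differ only in block row $j$, we have $M_jM_{j-1}^{-1}=U_j(Z^j(A))$ with $Z^j$ smooth on $\mathcal O$. Hence
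$$
A=U_N(Z^N(A))\cdots U_1(Z^1(A)). \tag{4}
$$

Next, the matrix $(V\otimes I_c)\operatorname{diag}(D_1,\dots,D_N)(V\otimes I_c)^{-1}$ has $j$-th block row $(Y_1,\dots,Y_N)$ exactly when
$$
V_{ji}D_i=\sum_lV_{li}Y_l\qquad\text{for all } i.
$$
As $V_{ji}\ne0$, this system has a unique solution. So there is an $X=X(j,Z)\in\mathcal D'$, linear in $Z$, with blocks $X_{jj}=0$ and $X_{jl}=Z_l$ for $l\ne j$.

Let $E_j(M)\in\mathcal D$ have $M$ as its $j$-th block and $I_c$ as the others. For $\varepsilon\ne0$ put
$$
U_j(Z,\varepsilon)=E_j(\varepsilon^{-1}I_c)\,(I+\varepsilon X)\,E_j(\varepsilon Z_j)\in\mathcal D\,\mathcal D'\,\mathcal D .
$$
Its $j$-th block row is $Z$. For $i,l\ne j$, its $(i,j)$ block is $\varepsilon^2X_{ij}Z_j$ and its $(i,l)$ block is $\delta_{il}I_c+\varepsilon X_{il}$. Thus it extends to a polynomial in $(Z,\varepsilon)$ that equals $U_j(Z)$ at $\varepsilon=0$.

The map
$$
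F(A,\varepsilon)=U_N(Z^N(A),\varepsilon)\cdots U_1(Z^1(A),\varepsilon)
$$
is therefore smooth on $\mathcal O\times\mathbb R$, and $F(A,0)=A$ by (4). By the implicit function theorem, $F(A,\varepsilon)=A_0$ has a solution $A$ for every small $\varepsilon\ne0$. Merging adjacent factors from $\mathcal D$ gives the assertion. ∎

**Proof of Theorem 1.** Work in the basis $\Phi\otimes I_c$. Since $\Phi V=\Phi'$, Proposition 1 shows that each element of $\mathcal D\cup\mathcal D'$ represents a product of $N$ convolutions. By Lemma 3, each matrix in $\mathcal O$ represents a product of $(2N+1)N$ convolutions. This is the second assertion.

Now let $A$ be arbitrary, and let $J$ index a maximal linearly independent set of its columns. Write $A=A_JC$, where $A_J$ consists of these columns and the rows of $C$ are indexed by $J$. The columns of $C$ indexed by $J$ form an identity matrix.

Let $A_1$ have the rows of $C$ in the positions $J$ and the rows of $I$ elsewhere. If the indices in $J$ are listed first, $A_1$ is unit upper triangular. So all its principal minors equal $1$, and $A_1\in\mathcal O$.

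Let $P\in\mathcal D$ be the coordinate projection onto $J$, and let $A_2$ be an invertible matrix whose columns indexed by $J$ are $A_J$. Then $A=A_2PA_1$. Each of the conditions $A_4\in\mathcal O$ and $A_2A_4^{-1}\in\mathcal O$ defines a dense open set of invertible matrices $A_4$. Hence $A_2=A_3A_4$ with $A_3,A_4\in\mathcal O$.

Apply Lemma 3 to $A_3$, $A_4$ and $A_1$, and merge adjacent factors from $\mathcal D$. This leaves $6N+1$ factors from $\mathcal D\cup\mathcal D'$, and so $6N^2+N$ convolutions.

Finally, the products of $L$ convolutions form a polynomial image of $\mathbb R^{L\kappa c^2}$. This image has measure zero if $L\kappa c^2<c^2N^2$. ∎

We turn to Section 4. The following lemma shows how a regular loop cancels offsets.

**Lemma 4.** Suppose there is a regular loop of length $q$ with linear part $G$. Let $T_1,\dots,T_r$ be convolutions with $c$ channels, where $r\ge0$, and put $M=GT_r\cdots T_1$. Let $v\in\mathbb R^{cN}$ and let $\Omega\subset\mathbb R^{cN}$ be compact.

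(a) The map $x\mapsto Mx+v$ is a uniform limit on $\Omega$ of CNNs with $c$ channels and depth $r+q+2$.

(b) If $\sigma$ is locally affine and the loop is bias-regular, this map coincides on $\Omega$ with such a CNN.

(c) If all $T_j$ are invertible, there are loops of length $r+q$ whose linear parts, multiplied by suitable positive scalars, converge to $M$.

*Proof.* Let $\Pi(z,\xi)$ be the composite of the $q$ steps, as a function of the starting point $z$ and the parameter vector $\xi$. Let $\xi_0$ be the parameters of the given loop. The map $\Pi$ is $C^1$ near $(0,\xi_0)$. By regularity and the implicit function theorem, there is a $C^1$ map $\xi(z,y)$, defined near $(0,0)$, with
$$
\xi(0,0)=\xi_0,\qquad \Pi(z,\xi(z,y))=y .
$$
For a bias-regular loop we choose this map so that only the biases vary.

For $s>0$, let $P_s$ be the composite of the steps $z\mapsto sT_j(\theta\mathbf 1+\psi(z))$, $j=1,\dots,r$. As $s\to0$, every point of the orbit of $0$ is $O(s)$. Since $\psi'$ is continuous and $\psi'(0)=1$,
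$$
P_s(0)\to0,\qquad s^{-r}P_s'(0)\to T_r\cdots T_1 .
$$
For small $s$ define
$$
\Theta_s(z,y)=\Pi\big(P_s(z),\,\xi(P_s(0),y)\big).
$$
Near $(0,0)$ this map is $C^1$, and all its intermediate states lie in $(-\eta,\eta)^{cN}$. Moreover,
$$
\Theta_s(0,y)=y,\qquad M_s:=s^{-r}\partial_z\Theta_s(0,0)\to M\quad(s\to0). \tag{5}
$$
For small $s$, the convolutions in $\xi(P_s(0),0)$ are still invertible. If the $T_j$ are invertible too, the steps of $\Theta_s(\cdot,0)$ form a loop with linear part $s^rM_s$. This proves (c).

For small $\varepsilon>0$ consider
$$
f_{s,\varepsilon}(x)=\frac{1}{\varepsilon s^r}\,\psi\big(\Theta_s(\varepsilon x,\varepsilon s^rv)\big).
$$
This is a CNN of depth $r+q+2$. Its first layer is $x\mapsto t_0\mathbf 1+\varepsilon x$. Then come $r+q$ steps whose parameters do not depend on $x$. The last activation is followed by the layer $h\mapsto(h-\sigma(t_0)\mathbf 1)/(\mu\varepsilon s^r)$.

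By (5) and differentiability, $f_{s,\varepsilon}(x)\to M_sx+v$ uniformly on $\Omega$ as $\varepsilon\to0$. Letting $s\to0$ proves (a).

In case (b), fix a small $s$ and take $\varepsilon$ so small that all states stay in $(-\eta,\eta)^{cN}$ for all $x$ in a ball containing $\Omega$ and $0$. There $\psi$ is the identity, and the filters of the loop are unchanged. So $\Theta_s(\cdot,y)$ is affine with linear part $s^rM$ and value $y$ at $0$. Hence $f_{s,\varepsilon}(x)=Mx+v$ on $\Omega$. ∎

**Proof of Proposition 2.** It suffices to treat $c=1$. Indeed, a one-channel loop can be run in every channel, and its parameters can be varied in each channel separately.

*Part (i).* Let $\chi(t)=\sum_{i=0}^N\chi_it^{N-i}$, with $\chi_0=1$, be the characteristic polynomial of $T_*$. For large $\lambda>0$ and $0\le j\le N$ put
$$
g_j=\sum_{i=0}^j\chi_i\lambda^{j-i},\qquad Q_j(t)=\sum_{i=0}^jg_it^{j-i}.
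$$
Then $g_j/\lambda^j\to1$ as $\lambda\to\infty$, and $Q_j(t)=tQ_{j-1}(t)+g_j$. Division by $t-\lambda$ gives
$$
\chi(t)=(t-\lambda)Q_{N-1}(t)+g_N. \tag{6}
$$
Define $h_j=\theta\,Q_j(T_*)\mathbf 1/g_j$ for $0\le j<N$, and $h_N=\theta\mathbf 1$. Then $h_0=\theta\mathbf 1$. The recursion for $Q_j$, together with (6) and $\chi(T_*)=0$, gives
$$
h_j=\frac{g_{j-1}}{g_j}T_*h_{j-1}+\theta\mathbf 1\quad(1\le j<N),\qquad
h_N=\frac{g_{N-1}}{g_N}(\lambda I-T_*)h_{N-1}. \tag{7}
$$
As $\lambda\to\infty$, every $z_j:=h_j-\theta\mathbf 1$ tends to $0$. Fix $\lambda$ so large that all $g_j>0$, all $z_j$ lie in $(-\eta,\eta)^N$, and $\lambda I-T_*$ is invertible.

We have $h_j=\theta\mathbf 1+\psi(z_j)$. In the locally affine case this holds because $\psi$ is the identity, and for $\theta=0$ it holds because $z_j=0$. Thus (7) defines $N$ steps with orbit $0=z_0,z_1,\dots,z_N=0$.

In both cases $\psi'=1$ along the orbit. The derivatives of the end point with respect to the $N$ biases are therefore non-zero multiples of
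$$
\mathbf 1\quad\text{and}\quad(\lambda I-T_*)T_*^k\mathbf 1,\qquad 0\le k\le N-2 .
$$
These are polynomials in $T_*$ of degrees $0,\dots,N-1$ applied to $\mathbf 1$. They form a basis by Lemma 2, so the loop is bias-regular.

*Part (ii).* By (i) we may assume $\theta\ne0$.

We first construct a regular loop of length $n+1$ on a one-dimensional grid with $n$ pixels and stencil $\{-1,0,1\}$. Let $S$ be the shift, so that $S\mathbf 1=\mathbf 1-e_1$. The step with convolution $\alpha I+\gamma S$ and bias $-(\alpha+\gamma)\theta$ is
$$
z\mapsto(\alpha I+\gamma S)\psi(z)-\gamma\theta e_1. \tag{8}
$$
For small $\tau>0$, define $z^*$ by
$$
\psi(z_k^*)=\theta\tau(-\tau)^{k-1},\qquad k=1,\dots,n.
$$
The step (8) with $(\alpha,\gamma)=(1,\tau)$ maps $z^*$ to $0$ and has an invertible Jacobian there. It will be the last step.

To reach $z^*$ from $0$, use $n$ steps (8) with $\alpha=0$ and $\gamma=\gamma_1,\dots,\gamma_n$. They have the form
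$$
z\mapsto\gamma_j\big(-\theta,\psi(z_1),\dots,\psi(z_{n-1})\big).
$$
Given $y^{(n)}\in\mathbb R^n$, define $\gamma_j$ and $y^{(j-1)}\in\mathbb R^{j-1}$ for $j=n,\dots,1$ by
$$
\gamma_j=-y_1^{(j)}/\theta,\qquad y_k^{(j-1)}=\psi^{-1}\big(y_{k+1}^{(j)}/\gamma_j\big). \tag{9}
$$
Take $y^{(n)}=z^*$. Since $\psi^{-1}(t)/t\to1$ as $t\to0$, downward induction on $j$ shows that, as $\tau\to0$,
$$
y_k^{(j)}=\theta\tau(-\tau)^{k-1}(1+o(1)),\qquad \gamma_j=-\tau(1+o(1)).
$$
Hence, for a small fixed $\tau$, the recursion (9) is well defined and $C^1$ for all $y^{(n)}$ near $z^*$, and all $y_k^{(j)}$ lie in $(-\eta,\eta)$.

By upward induction on $j$, the state after $j$ steps is $(y^{(j)},0,\dots,0)$. So the map from $(\gamma_1,\dots,\gamma_n)$ to the state after $n$ steps has a $C^1$ right inverse near $z^*$, and its Jacobian is invertible. By the implicit function theorem, we can replace $\alpha=0$ by a small $\alpha\ne0$ and adjust the $\gamma_j$ so that $z^*$ is still reached, with an invertible Jacobian. All convolutions are now invertible. Appending the last step gives a regular loop of length $n+1$. Call its linear part $G$.

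Let $T_*$ be given by Lemma 2 for this one-dimensional grid. The vectors $GT_*^j\mathbf 1$, $0\le j<n$, form a basis of $\mathbb R^n$. By Lemma 4(c), there are loops of length at most $2n$ with linear parts $G_0,\dots,G_{n-1}$ such that the vectors $G_j\mathbf 1$ form a basis.

Now return to $\Lambda$. A one-dimensional step can be applied simultaneously to all lines parallel to a given axis, and this is a step on $\Lambda$. Running one of the above loops along each axis in turn gives a loop on $\Lambda$ of length at most $2\sum_in_i\le2N$. Its linear part is the Kronecker product of the one-dimensional linear parts. Since $\mathbf 1=\mathbf 1\otimes\dots\otimes\mathbf 1$, we obtain $N$ loops whose linear parts $G'$ send $\mathbf 1$ to the vectors of a basis of $\mathbb R^N$.

We assemble a regular loop by induction, starting from the empty one. Suppose the current loop has linear part $\bar G$, and the derivative of its end point with respect to its parameters has range $E\ne\mathbb R^N$. One of the $N$ loops satisfies $\bar GG'\mathbf 1\notin E$. Put this loop in front of the current one, and put the step $z\mapsto\psi(z)$ in front of both.

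The new range contains $E$. It also contains $\bar GG'\mathbf 1$, which is the derivative with respect to the bias of the first step. After at most $N$ such extensions the loop is regular, and its length is at most $N(2N+1)$. ∎

**Proof of Proposition 3.** Write $F(x)=Ax+v$, and take a loop from Proposition 2, with length $q$ and linear part $G$. By Theorem 1, $G^{-1}A$ is a product of $r=6N^2+N$ convolutions.

In the locally affine case, Lemma 4(b) with $q=N$ gives depth $6N^2+2N+2\le8N^2$. In the admissible case, Lemma 4(a) with $q\le2N^2+N$ gives depth at most $8N^2+2N+2\le10N^2$. Both inequalities use $N\ge2$. ∎

We can now prove the results of Section 5.

**Proof of Theorem 2.** By adding neurons with zero weights, write
$$
g=\pi\circ F_\ell\circ\sigma\circ\dots\circ\sigma\circ F_1\circ\iota .
$$
Here each $F_j$ is an affine map of $\mathbb R^{cN}$, the map $\iota$ appends $c-a$ zero channels, and $\pi$ keeps the first $b$ channels.

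Let $\Omega_j$ be a compact neighborhood of the set of inputs that $F_j$ receives from $\Omega$. Replace $F_j$ by a CNN $f_j$ given by Proposition 3 for $\Omega_j$. The maps $\iota$ and $\pi$ can be absorbed into the first and last layers. So $\pi\circ f_\ell\circ\sigma\circ\dots\circ\sigma\circ f_1\circ\iota$ is a CNN with $c$ channels, whose depth is the sum of the depths of the $f_j$.

In case (i) it equals $g$ on $\Omega$. In case (ii) it converges to $g$ uniformly on $\Omega$ as $f_j\to F_j$, because $\sigma$ is uniformly continuous on compact sets. The statements about the whole classes follow from (2). ∎

The proof of Theorem 3 uses two standard facts [26, Section 2.8]. A semialgebraic map does not increase the dimension of a semialgebraic set, and a semialgebraic set has the same dimension as its closure.

**Proof of Theorem 3.** Put $n=cN$, and let $\Omega$ contain the Euclidean ball with center $x_0$ and radius $2r$. Let $\mathcal U$ be the set of tuples $P=(P_1,\dots,P_\ell)$ of invertible $n\times n$ matrices such that no two of the $(\ell-1)n$ rows of $P_1,\dots,P_{\ell-1}$ are parallel. This set is non-empty, open and semialgebraic.

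For $P\in\mathcal U$, let $\nu_j$ be the vector of Euclidean norms of the rows of $P_j$. Put $z_0(x)=x$ and
$$
z_j(x)=P_j(x-x_0)+r\nu_j,\qquad 1\le j\le\ell .
$$
With $F_j=z_j\circ z_{j-1}^{-1}$, define $g=F_\ell\circ\sigma\circ\dots\circ\sigma\circ F_1\in\mathcal F_n^\ell$.

For $|x-x_0|<r$, all coordinates of all $z_j(x)$ with $j\ge1$ are positive, so $g$ has Jacobian $P_\ell$ there. Next let $u^{\mathsf T}$ be row $i$ of $P_j$, where $j<\ell$. At the point $x_0-ru/|u|$, the pre-activation of neuron $i$ in layer $j$ vanishes. All other hidden pre-activations are positive there, by the strict Cauchy–Schwarz inequality. So on a small ball nearby only this neuron is inactive, and $g$ has Jacobian
$$
P_\ell P_j^{-1}(I-e_ie_i^{\mathsf T})P_j=P_\ell-(P_\ell P_j^{-1}e_i)\,u^{\mathsf T}.
$$

Let $J(P)$ be the tuple of these $m=1+(\ell-1)n$ Jacobians. It determines $P_\ell$ and all the lines $\mathbb Ru$ through a semialgebraic map. As $P$ ranges over $\mathcal U$, these data fill a non-empty open subset of $\mathbb R^{n\times n}\times(\mathbb{RP}^{n-1})^{(\ell-1)n}$. Therefore
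$$
\dim J(\mathcal U)\ge n^2+(\ell-1)n(n-1)\ge\ell n(n-1). \tag{10}
$$

Let $\mathcal Z$ be the set of tuples
$$
\big(T_L\Delta^{k}_{L-1}T_{L-1}\cdots\Delta^{k}_1T_1\big)_{k=1}^m ,
$$
where $T_1,\dots,T_L$ are convolutions with $c$ channels and the $\Delta_j^k$ are diagonal matrices with entries in $\{0,1\}$. It is a finite union of polynomial images of $\mathbb R^{L\kappa c^2}$, so $\dim\overline{\mathcal Z}\le L\kappa c^2$.

For any $f\in\mathcal C_c^L$, the activation patterns partition $\mathbb R^n$ into at most $2^{nL}$ convex sets on which $f$ is affine. Any $m$ of the corresponding linear parts form an element of $\mathcal Z$. Networks with fewer layers or channels are covered by inserting identity factors or zero channels.

By assumption, some sequence $f_t\in\mathcal C_c^L$ converges to $g$ uniformly on $\Omega$. Fix one of the $m$ balls on which $g$ is affine. One convex piece of $f_t$ occupies at least the fraction $2^{-nL}$ of this ball. A convex subset of a fixed ball with volume bounded below contains a ball with radius bounded below. On that smaller ball, the affine map $f_t-g$ tends to zero uniformly, so its linear part tends to zero.

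Thus $J(P)\in\overline{\mathcal Z}$ for every $P\in\mathcal U$. By (10),
$$
L\kappa c^2\ge\ell\,cN(cN-1)\ge\ell c^2N(N-1),
$$
which is the assertion. ∎

It remains to prove the results of Section 6.

**Proof of Theorem 4.** Write $w=w_p(aN,bN)$. If $\mathcal C_c$ is dense, then so is $\mathcal F_{cN}$ by (2), and hence $cN\ge w$.

Conversely, let $cN\ge w$. Then $\mathcal F_{cN}$ is dense, and $c\ge\max\{a,b\}$ by Lemma 1(a). By Theorem 2(ii), every member of $\mathcal F_{cN}$ is a uniform limit on the cube of members of $\mathcal C_c$, and hence also an $L^p$ limit. So $\mathcal C_c$ is dense. ∎

**Proof of Corollaries 1–3.** We apply Theorem 4 and Lemma 1 with $n=aN$ and $m=bN$. Corollary 1 follows from Lemma 1(b).

In Corollary 2(i), the upper bound for ReLU follows from Lemma 1(c). It carries over to leaky ReLU, whose iterates converge to ReLU uniformly on compact sets. The lower bound follows from Lemma 1(c) if $b\le a$, and from Lemma 1(d) if $a<b\le2a$.

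In Corollary 2(ii), Lemma 1(d) gives the upper bound. The lower bound follows from Lemma 1(d) if $b=2a$, and from Lemma 1(a) if $b>2a$. Corollary 2(iii) follows from Lemma 1(e), since $N\ge2$.

For Corollary 3, to approximate a scalar function $f$, approximate the one-channel image $f(x)\mathbf 1$ and then average. By Corollaries 1 and 2(i), this needs at most $a$ channels in $L^p$ and at most $a+1$ in the uniform norm. Conversely, a pooled CNN with $c$ channels is a scalar-valued dense network of width $cN$. Lemma 1(a) and (c), with $m=1$, give the matching lower bounds. ∎
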